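\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\overline{\operatorname{Tr}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb E}
\newcommand{\Sns}{\mathcal S_{n,s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The optimal number of experiments to learn sparse quantum Hamiltonians in physically motivated distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
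We determine how many experiments are needed to learn an $n$-qubit Hamiltonian with $s$ Pauli terms and bounded operator norm from its time evolution. The error is measured in the time-constrained or the temperature-constrained distance of Abbas et al., whose algorithm makes $\widetilde O(s\log(1/\eps))$ experiments and takes evolution time $\widetilde O(s^2/\eps)$.

With $a\ge0$ ancilla qubits, the optimal number of experiments is $\Theta\big(\big\lceil\frac{s}{n+a}\log\frac{4^n}{s\eps}\big\rceil\big)$, for both distances, all sparsities and all $\eps$ below a constant. For $s\le2^n$ and $a=O(n)$ this equals $\Theta(s+(s/n)\log(1/\eps))$. Thus error $2^{-n}$ costs only a constant factor more experiments than constant error.

We reach the latter bound with a polynomial-time algorithm that needs no ancillas, tolerates constant preparation and measurement errors, and takes evolution time $O(s^2/\eps)$. A second algorithm, with $n+\polylog(s)$ ancillas, makes the same number of experiments in evolution time $\widetilde O(s^{3/2}/\eps)$ for the time-constrained distance and $\widetilde O(s/\eps)$ for the temperature-constrained one. The last bound is optimal up to logarithms.

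The formula comes from a general principle: for any compact class of Hamiltonians, the number of experiments is the metric entropy of the class divided by the number of available qubits.
\end{abstract}

\tableofcontents

\section{Introduction}
A quantum device is characterised by running experiments on it. Each experiment prepares a state, lets it evolve under the unknown Hamiltonian with known gates in between, and ends with a measurement. Many recent works bound the cost of this task when the Hamiltonian is sparse in the Pauli basis \cite{ma,zhao,ade,hu,sinha,abbas,slo,zhou,shin}. Abbas, Cerrato, Escudero Guti\'errez, Grinko, Mele and Sinha \cite{abbas} proposed two operational error measures and showed that $\widetilde O(s\log(1/\eps))$ experiments suffice for both. Their lower bound is smaller by a factor $\min\{n,\log(1/\eps)\}$ and by further logarithms. It covers one of the two measures, and its term $\Omega(s)$ requires $\eps=O(1/s)$. We therefore ask:
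\begin{quote}\centering
\emph{How many experiments does it take to learn a sparse Hamiltonian,\\ and can this number be reached with a short evolution time?}
\end{quote}
We answer the first question up to a constant factor, and we answer the second in the affirmative.

\subsection{Problem statement}
Write an $n$-qubit Hamiltonian as $H=\sum_Ph_PP$, with $P\in\{I,X,Y,Z\}^{\otimes n}$. It is \emph{$s$-sparse} if at most $s$ coefficients are non-zero. For $1\le s<4^n$, let $\Sns$ be the set of traceless $s$-sparse Hamiltonians with $\norm H_\op\le1$. The time-constrained and temperature-constrained distances of \cite{abbas} are
\[
d_T(H,H')=\max_{t\in[0,T]}\tfrac12\norm{\mathcal U_{H,t}-\mathcal U_{H',t}}_\diamond,\qquad
d_B(H,H')=\max_{\beta\in[0,B]}\tfrac12\norm{\rho_H(\beta)-\rho_{H'}(\beta)}_{\rm tr},
\]
where $\mathcal U_{H,t}$ is conjugation by $e^{-itH}$ and $\rho_H(\beta)=e^{-\beta H}/\Tr e^{-\beta H}$. As in the main result of \cite{abbas}, the budgets $T,B>0$ are constants. Implied constants may depend on them, and so may the small constant $\eps_0>0$ used below.

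\medskip\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Hamiltonian learning.} Fix a class $\mathcal C$, a distance $d$ and $\eps>0$. Given forward time evolution under an unknown $H\in\mathcal C$, output $H'$ such that $d(H,H')\le\eps$ with probability at least $0.9$. We write $\mathsf E_a(\mathcal C,d,\eps)$ for the least number of experiments with which this can be done using $a$ ancilla qubits.
\end{minipage}}

\subsection{Main result}
Our main result is the following (see Theorem~\ref{thm:main}).

\begin{result}[Optimal number of experiments]\label{res:main}
For $d\in\{d_T,d_B\}$, all $1\le s<4^n$, all $a\ge0$ and all $\eps\le\eps_0$,
\[
\mathsf E_a(\Sns,d,\eps)=\Theta\left(\left\lceil\frac{s}{n+a}\log\frac{4^n}{s\eps}\right\rceil\right).
\]
If $\eps\le\eps_0s^{-3/2}$, then more precisely
\[
\mathsf E_a(\Sns,d,\eps)=\left\lceil\frac{s\,\big(2n+\log_2(1/\eps)\pm O(\log 2s)\big)}{n+a}\right\rceil .
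\]
\end{result}

For example, if $s\to\infty$ and $s,1/\eps$ are polynomial in $n$, the second formula gives $(2+o(1))s$ ancilla-free experiments. For $s\le2^n$ and $a=O(n)$, the first formula reads $\Theta(s+(s/n)\log(1/\eps))$. An efficient algorithm attains this bound and keeps all the other guarantees of \cite[Result 1]{abbas} (see Theorem~\ref{thm:l1}).

\begin{result}[An efficient algorithm]\label{res:efficient}
The class $\Sns$ can be $\eps$-learned in $d_T$ and $d_B$ with $O(s+(s/n)\log(1/\eps))$ experiments and evolution time $O(s^2/\eps)$. The algorithm has no ancillas, runs in time polynomial in $n,s,1/\eps$, and tolerates a constant state-preparation and measurement (SPAM) error.
\end{result}

With ancillas, the evolution time drops polynomially while the number of experiments stays the same (see Theorems~\ref{thm:l2} and~\ref{thm:time}).

\begin{result}[Few experiments and short time together]\label{res:both}
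With $n+\polylog(s)$ ancillas and $O(s+(s/n)\log(1/\eps))$ experiments, $\Sns$ can be $\eps$-learned in $d_T$ in evolution time $\widetilde O(s^{3/2}/\eps)$, and in $d_B$ in evolution time $\widetilde O(s/\eps)$. Here $\widetilde O$ hides only powers of $\log s$. For $\eps\le\eps_0$, every algorithm for either distance needs evolution time $\Omega(s/\eps)$.
\end{result}

Suppose that $s\le2^{n^c}$ for a small constant $c$, which includes polynomial sparsity. Then for $d_B$ a single algorithm with $O(n)$ ancillas is optimal in experiments up to a constant, and in evolution time up to logarithms.

\subsection{Techniques}
\subsubsection{Relating the distances to the $\ell_2$ norm}
The distance $d_B$ is not equivalent to the operator norm \cite{abbas}. We show that on $\Sns$ it lies between $\norm\Delta_{\ell_2}^2/\norm\Delta_\op$ and $\norm\Delta_{\ell_2}$, up to constants, where $\Delta=H-H'$. This lets us treat both distances together.

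\subsubsection{Upper bounds for learning}
\paragraph{Learning the support.} We use the isolation technique of \cite{abbas}, but apply it to the part of $H$ that is still unknown. The number of unknown terms halves from one phase to the next, as in sparse recovery \cite{glps,hikp}. This avoids the coupon collector's factor $\log s$.

\paragraph{Learning one coefficient.} Once a single term is isolated, its evolution can be moved to any qubit. The system can then serve as its own phase estimation register, so an experiment yields $\Omega(n)$ bits of the coefficient. Random evolution times, as in \cite{shf}, turn the outcomes into an error-correcting code of constant rate.

\paragraph{Reducing the evolution time.} We cancel the current estimate and study the residual, following \cite{dos,blmt}. We encode the residual in a state similar to the pseudo-Choi states of \cite{cw,zhao}. Two difficulties arise. First, a few large eigenvalues of the residual spoil the encoding. We show that they can be learned from far fewer than $s$ copies, using Maurey's sampling argument \cite{pisier} and Yatracos' selection rule \cite{yat}. Second, the rest of the residual needs more than $s$ copies. Almost all of these return a Pauli string that was seen before, which can be stored in $O(\log s)$ qubits. Many copies therefore fit into one experiment.

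\paragraph{Arbitrary classes.} The Lie bracket argument of ensemble control \cite{kl} shows that an experiment can print any $n+a$ bits that depend on $H$ in a locally constant way. This gives the following (see Theorems~\ref{thm:cover} and~\ref{thm:count}). Here $\mathcal N(\eps)$ is the least number of closed $\eps$-balls with centres in $\mathcal C$ that cover $\mathcal C$.

\begin{result}[Experiments and metric entropy]\label{res:entropy}
For every compact class $\mathcal C$ of traceless Hamiltonians and every continuous distance $d$,
\[
\frac{\log_2(0.9\,\mathcal N(2\eps))}{n+a}\le\mathsf E_a(\mathcal C,d,\eps)\le\left\lceil\frac{\log_2\mathcal N(\eps/2)}{n+a}\right\rceil .
\]
\end{result}

\subsubsection{Lower bounds for learning}
To allow constant $\eps$, we need many Hamiltonians of bounded operator norm whose coefficients have size $1/\sqrt s$. For $s\ge n^3$ we take random Pauli strings and bound a high moment. For $s<n^3$ we split the terms into anticommuting groups. These families give both of our lower bounds.

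\subsection{Relation to previous work}
The closest work is \cite{abbas}, whose bound on the number of experiments is the best that we know of. The lower bound in Result~\ref{res:entropy} is the usual counting argument, which appears in \cite{ade,abbas,cls}. Our contributions there are the matching upper bound and the entropy of $\Sns$ at every scale below $\eps_0$. For $s\le 2^n$, this extends the bound $\Omega(s)$ of \cite{abbas} to constant error and to $d_B$. Some restriction on $s$ is necessary: for $s=4^n-1$, $a=0$ and constant $\eps$, Result~\ref{res:main} gives $\Theta(s/n)$. Norm bounds for sums of sufficiently many random Pauli strings were proved in \cite{cdb}. We give a short proof of the form that we need.

For Hamiltonians that are also $k$-local with constant $k$, evolution time $\widetilde O(s/\eps)$ in the $\ell_2$ norm is due to Ma, Flammia, Preskill and Tong \cite{ma}. Shin and Tong \cite{shin} reach it with infrequent control, and they prove the lower bound $\Omega(s^{1-1/(2k)}/\eps)$. Our time lower bound is their dimension argument applied to our families. Dense Hamiltonians are treated in \cite{he}. The point of Result~\ref{res:both} is that its evolution times are reached with the optimal number of experiments.

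\paragraph{Direct comparison with prior work.} Table~\ref{tab} lists upper bounds for $d_T$. For $d_B$, the time stated in \cite{abbas} is also $\widetilde O(s^2/\eps)$. Their algorithm and our Lemma~\ref{lem:gibbs} would give $\widetilde O(s^{3/2}/\eps)$.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|}\hline
 & Total evolution time & Number of experiments\\\hline
\cite{hu} & $\widetilde O(s^3/\eps)$ & $\widetilde O(s^2\log(1/\eps))$\\
\cite{sinha} & $\widetilde O(s^2/\eps)$ & $\widetilde O(s^2\log(1/\eps))$\\
\cite{abbas} & $\widetilde O(s^2/\eps)$ & $\widetilde O(s\log(1/\eps))$\\
Result~\ref{res:efficient} & $O(s^2/\eps)$ & $O(s+(s/n)\log(1/\eps))$\\
Result~\ref{res:both} & $\widetilde O(s^{3/2}/\eps)$ & $O(s+(s/n)\log(1/\eps))$\\\hline
\end{tabular}
\caption{Learning $\Sns$ in $d_T$. The first two rows are the $\ell_\infty$ bounds listed in \cite[Table 1]{abbas}, taken at accuracy $\Theta(\eps/s)$.}\label{tab}
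\end{table}

\subsection{Future work}
\begin{enumerate}
\item \textbf{Joint optimality for $d_T$.} We do not determine the least evolution time for $d_T$ that is compatible with the optimal number of experiments.
\item \textbf{Efficiency.} The algorithm of Result~\ref{res:both} uses exhaustive search, and we claim no SPAM robustness for it. It would be good to have the guarantees of Results~\ref{res:efficient} and~\ref{res:both} at once.
\item \textbf{The cost of the sharp bound.} Result~\ref{res:entropy} gives no bound on the evolution time. Can the leading constant in Result~\ref{res:main}, or the bound $O(s/n)$ for dense Hamiltonians, be reached with a short one?
\end{enumerate}

\section{Preliminaries}
\subsection{Notation}
Logarithms are in base $2$, and $\Id$ is the identity string. For a matrix $A$, we write $A_P$ for its Pauli coefficients, $\supp A$ for its Pauli support, and $A|_{\mathcal D}=\sum_{P\in\mathcal D}A_PP$. The $\ell_p$ norm of the coefficients is $\norm A_{\ell_p}$. We put $\ntr=2^{-n}\Tr$ and $\norm A_p=(\ntr|A|^p)^{1/p}$. For $p\ge2$ and $k$-sparse $A$,
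\begin{equation}\label{eq:norms}
\norm A_{\ell_2}=\norm A_2\le\norm A_p\le\norm A_\op\le\norm A_{\ell_1}\le\sqrt k\,\norm A_2 .
\end{equation}
We write $\ket A$ for the vector obtained by applying $A$ to one half of $n$ EPR pairs. The vectors $\ket P$ form the Bell basis, and $\langle A|A'\rangle=\ntr[A^\dagger A']$.

\subsection{Access model}
The model is that of \cite{htfs,abbas}. A \emph{circuit} on $n+a$ qubits is a map
\[
H\mapsto V_m(e^{-it_mH}\otimes\Id)V_{m-1}\cdots V_1(e^{-it_1H}\otimes\Id)V_0,
\]
with known unitaries $V_j$ and times $t_j\ge0$. Its \emph{evolution time} is $\sum_jt_j$. An \emph{experiment} applies a circuit to $\ket{0^{n+a}}$ and measures every qubit. Algorithms may be randomised and adaptive. Costs are worst-case totals.

\paragraph{Trotterization.} Let $V$ be a random unitary with a known finite distribution, and let $K$ be a known Hamiltonian. By the Lie--Trotter formula, the evolution for time $t\ge0$ under $\E[V(H\otimes\Id)V^\dagger]+K$ is a limit of circuits of evolution time $t$, uniformly for bounded $H$. For traceless $H$ this gives access to the following Hamiltonians, with any known term added (see \cite{htfs,odake,abbas}).
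\begin{enumerate}
\item[(a)] $H_{Q_1,\dots,Q_r}$, the sum of the terms of $H$ that commute with given strings $Q_1,\dots,Q_r$. Take $V$ to be a random product of the $Q_j$.
\item[(b)] $\pm h_PQ$, for any $P\neq\Id$ and any $(n+a)$-qubit string $Q\ne\Id$. Average over the strings that commute with $P$, and then conjugate $P\otimes\Id$ into $\pm Q$.
\item[(c)] $H\otimes\Pi$, for a projector $\Pi$ on the ancillas. Take $V=\Id\otimes\Pi+Q\otimes(\Id-\Pi)$ with $Q$ uniform. This is controlled evolution.
\end{enumerate}
Drawing a fresh $V$ in each of $L$ steps gives diamond error $O(t^2(\norm H_\op+\norm K_{\ell_1})^2/L)$, by a second-order expansion of each step \cite{camp}.

In Sections~\ref{sec:support}--\ref{sec:together}, we allow the outcome of every experiment to be $0.01$-far from ideal in total variation, conditionally on the past and on the choice of the experiment. Half of this allowance pays for Trotterization and half for SPAM error. In Section~\ref{sec:fast} we treat the simulations as exact. This changes the success probability by an arbitrarily small amount.

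\subsection{Useful facts and lemmas}
For $\xi\le\lambda$, a ball of radius $\lambda$ in an $m$-dimensional real normed space contains a $\xi$-net of size at most $(3\lambda/\xi)^m$. We also need three standard tools.

\begin{lemma}\label{lem:maurey}
Let $Y_1,\dots,Y_m$ be i.i.d.\ real multiples of Pauli strings, and let $k\ge2$ be even. Then
\[
\E\Big\lVert\frac1m\sum_iY_i-\E Y_1\Big\rVert_k\le2\sqrt{k\,\E\norm{Y_1}_\op^2/m}.
\]
\end{lemma}
\begin{proof}
Write $Y_i=y_iP_i$. By symmetrisation, the left side is at most $\frac2m\E\norm{\sum_i\epsilon_iy_iP_i}_k$, with independent uniform signs $\epsilon_i$. Products of signs have non-negative mean, so expanding the power gives
\[
\E_\epsilon\ntr\Big(\sum_i\epsilon_iy_iP_i\Big)^k\le\E_\epsilon\Big(\sum_i\epsilon_i|y_i|\Big)^k\le\Big(k\sum_iy_i^2\Big)^{k/2}.
\]
The last step is Khintchine's inequality. Jensen's inequality finishes the proof.
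\end{proof}

The \emph{excess} of a Hamiltonian $A$ above $\lambda\ge0$ is $e_\lambda(A)=\norm{(|A|-\lambda)_+}_2$. In particular, $e_0(A)=\norm A_2$.

\begin{lemma}\label{lem:excess}
We have $e_\lambda(A)=\max\{\ntr[WA]-\lambda\norm W_1:W=W^\dagger,\ \norm W_2\le1\}$. Consequently, $e_{\lambda+\lambda'}(A\pm A')\le e_\lambda(A)+e_{\lambda'}(A')$.
\end{lemma}
\begin{proof}
Let $A_1=\operatorname{sgn}(A)(|A|-\lambda)_+$. Since $\norm{A-A_1}_\op\le\lambda$, H\"older's inequality gives $\ntr[WA]\le\lambda\norm W_1+\norm{A_1}_2$. Equality holds for $W=A_1/\norm{A_1}_2$, or for $W=0$ if $A_1=0$.
\end{proof}

\begin{theorem}[Classical shadows \cite{hkp}]\label{thm:shadows}
Let $O_1,\dots,O_M$ be observables with $\Tr O_i^2\le2$. Random Clifford measurements on $O(\xi^{-2}\log(2M/f))$ separate copies of a state $\sigma$ estimate every $\Tr[O_i\sigma]$ within $\xi$, with probability at least $1-f$.
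\end{theorem}

\section{Upper bounds for learning}
\subsection{Learning the support}\label{sec:support}
The next lemma adapts the isolation and the ancilla-free readout of \cite[Sections 3.1 and 3.4]{abbas} to a residual that is only approximately sparse.

\begin{lemma}\label{lem:detect}
Let $R=H-\widehat H$, where $\widehat H$ is known and both are traceless. Let $\mathcal B$ be a set of at most $k$ non-identity strings with $\sum_{P\notin\mathcal B}|R_P|\le\eps$. Let $0<\theta\le\eps/k$ and $2^r\ge200\eps/\theta$. There is a procedure, which does not depend on $\mathcal B$, that outputs one string and makes two ancilla-free experiments of evolution time at most $1/\theta$. Each $P\in\mathcal B$ with $|R_P|\ge\theta$ is the output with probability at least $2^{-r}/100$.
\end{lemma}
\begin{proof}
\textbf{The algorithm.} Draw strings $Q_1,\dots,Q_r$ and a time $t\in[0,1/\theta]$ uniformly. Put $U=\exp(-itR_{Q_1,\dots,Q_r})$. Measure $U\ket{0^n}$ in the $Z$ basis to get $x$, and measure $U\ket{+^n}$ in the $X$ basis to get $z$. Output the string proportional to $X^xZ^z$.

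\textbf{Correctness.} A string \emph{survives} if it commutes with every $Q_j$. Distinct non-zero vectors over $\mathbb F_2$ are linearly independent. Hence non-identity strings survive with probability $2^{-r}$, pairwise independently.

Condition on the survival of $P$. Another element of $\mathcal B$ survives with probability at most $1/200$. The survivors outside $\mathcal B$ have expected $\ell_1$ mass at most $\theta/200$. So with probability at least $0.49$ we have $\norm{R_{Q_1,\dots,Q_r}-R_PP}_\op\le\theta/100$, and thus $\norm{U-e^{-itR_PP}}_\op\le0.01$.

If $U$ were $e^{-itR_PP}=\cos(tR_P)\Id-i\sin(tR_P)P$, the output would be $P$ with probability at least $\sin^4(tR_P)$. With $u=|R_P|/\theta\ge1$, we have $\E_t\sin^2(tR_P)=\frac12-\frac{\sin2u}{4u}\ge\frac14$, so $\E_t\sin^4(tR_P)\ge\frac1{16}$. Each of the two experiments deviates from this case by at most $0.02$ in total variation. Finally, $0.49\,(\frac1{16}-0.04)>0.01$.
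\end{proof}

\subsection{Single parameter learning}
\begin{lemma}\label{lem:single}
Let $H$ be traceless, let $P\ne\Id$ satisfy $|h_P|\le1$, and let $\eta\in(0,1)$. With $O(1+\log(1/\eta)/n)$ ancilla-free experiments and evolution time $O(1/\eta)$, one can estimate $h_P$ within $\eta$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Put $h=h_P$, $b=\min\{n,\lceil\log(2/\eta)\rceil\}$ and $M=2^b$.

\textbf{One experiment.} Fix $t\ge0$ and draw a uniform phase $\varphi\in[0,2\pi)$, as in \cite{vacgn}. Start from $\ket{+^b}$. For $0\le j<b$, use (b) to evolve under $hZ_j$ for time $2^{j-1}t$. After known phase gates, the state is $M^{-1/2}\sum_{x<M}e^{ix(ht+\varphi)}\ket x$. Apply the inverse Fourier transform, measure $y$, and record $\vartheta=2\pi y/M-\varphi$. The evolution time is at most $Mt/2$.

In an ideal experiment, $\xi=\vartheta-ht$ modulo $2\pi$ has density $\sin^2(M\xi/2)/(2\pi M\sin^2(\xi/2))$, whatever the value of $t$. Hence
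\[
\Pr[|\xi|\le\pi/M]\ge\int_{-1/2}^{1/2}\frac{\sin^2\pi u}{(\pi u)^2}\,du\ge1-\frac{\pi^2}{36}>0.72 .
\]

\textbf{One round.} Suppose that $h$ lies in a known interval of radius $M^Kw$, for an integer $K\ge1$. Make $N=CK$ experiments with independent uniform $t\in[0,140/(Mw)]$, where $C$ is a large constant. A number $g$ \emph{agrees} with an experiment if $\vartheta-gt$ is within $1.1\pi/M$ of $2\pi\mathbb Z$. From a grid of spacing $w/280$ in the interval, output a point with the most agreements. We claim that it is within $w$ of $h$, except with probability $2^{-K}/10$.

Couple the actual outcomes with independent ideal ones, so that each differs with conditional probability at most $0.01$. The grid point $g^*$ nearest to $h$ has $|g^*-h|t\le1/(4M)$. It therefore agrees with an ideal outcome with probability above $0.72$. Except with probability $e^{-\Omega(N)}$, it agrees with at least $0.7N$ ideal outcomes, and at most $0.02N$ outcomes differ from the ideal ones. In that case the output agrees with at least $0.66N$ ideal outcomes.

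Consider a grid point $g$ with $2^iw<|g-h|\le2^{i+1}w$, where $0\le i\le bK$. There are $O(2^i)$ such points. The number $(h-g)t$ is independent of $\xi$ and uniform on an interval of length $L\ge140\cdot2^i/M$. So $g$ agrees with an ideal outcome with probability at most
\[
\Big(\frac L{2\pi}+1\Big)\frac{2.2\pi}{ML}\le\frac{1.1}M+\frac{2^{-i}}{20}=:p_i\le\min\{0.6,\ 1.15\cdot2^{-i/K}\}.
\]
The geometric mean of the last two bounds gives $p_i^K\le2^{-(K+i)/4}$. The binary relative entropy satisfies $D(0.66\|p)\ge c\ln(1/p)$ on $(0,0.6]$ for some $c>0$. By the Chernoff bound, $g$ has at least $0.66N$ ideal agreements with probability at most $p_i^{cN}\le2^{-cC(K+i)/4}$. For large $C$, a union bound proves the claim.

\textbf{All rounds.} Let $w_j=\eta M^{2^j-1}$, and let $J$ be minimal with $w_J\ge1$. Start from $[-w_J,w_J]$. For $j=J-1,\dots,0$, run a round with $w=w_j$ and $K=2^j$, noting that $w_{j+1}=M^Kw_j$. The failure probabilities sum to at most $0.1$.

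\textbf{Complexity analysis.} There are $O(2^J)=O(1+\log(1/\eta)/b)=O(1+\log(1/\eta)/n)$ experiments. The evolution time is $\sum_jO(2^j/w_j)=O(1/\eta)$. Since $w_{J-1}<1$, every grid has $O(M/\eta)=O(\eta^{-2})$ points.
\end{proof}

\subsection{Putting everything together}\label{sec:together}
\begin{theorem}\label{thm:l1}
Let $H$ be traceless and $s$-sparse with all $|h_P|\le1$, and let $\eps\in(0,1)$. There is an ancilla-free algorithm that outputs a traceless $s$-sparse $H'$ such that $\norm{H-H'}_{\ell_1}\le\eps$ with probability at least $0.93$. It makes $O(s+(s/n)\log(1/\eps))$ experiments and has evolution time $O(s^2/\eps)$. It tolerates SPAM error $0.005$, and its queries, gates and classical time are polynomial in $n,s,1/\eps$.
\end{theorem}
\begin{proof}
\textbf{The algorithm.} Start with $\widehat H=0$. In phase $i=1,\dots,\lfloor\log s\rfloor+1$, put
\[
k=\frac s{2^{i-1}},\quad\alpha=\alpha_i=\frac1{100i^2},\quad\theta=\frac{\alpha\eps}k,\quad r=\Big\lceil\log\frac{200k}\alpha\Big\rceil,\quad m=\Big\lceil100\cdot2^r\ln\frac1\alpha\Big\rceil,
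\]
and do the following.
\begin{enumerate}
\item Run Lemma~\ref{lem:detect} $m$ times. Call the non-identity outputs \emph{candidates}.
\item For each candidate $P$, estimate $h_P$ within $\alpha\eps/m$ with failure probability at most $\alpha k/m$. To do so, take the median of $O(\log(m/(\alpha k)))$ runs of Lemma~\ref{lem:single}. Replace $\widehat H_P$ by the estimate, clipped to $[-1,1]$.
\end{enumerate}
Output the sum $H'$ of the $s$ largest terms of $\widehat H$.

\textbf{Correctness.} We maintain the following invariant at the start of phase $i$. There is a set $\mathcal B$ of at most $k$ strings outside which $R=H-\widehat H$ has $\ell_1$ mass at most $2\eps\sum_{j<i}\alpha_j\le\eps/25$. Initially we take $\mathcal B=\supp H$.

Let $\mathcal B'$ contain the strings of $\mathcal B$ with $|R_P|\ge\theta$ that do not become candidates, and the candidates whose estimate fails. By Lemma~\ref{lem:detect}, each string of $\mathcal B$ with $|R_P|\ge\theta$ is missed with probability at most $\alpha$. So $\E|\mathcal B'|\le2\alpha k$, and $|\mathcal B'|\le k/2$ except with probability $4\alpha$.

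The new mass outside $\mathcal B'$ exceeds the old mass outside $\mathcal B$ by at most $k\theta+m\cdot\alpha\eps/m=2\alpha\eps$. The first term counts the light strings of $\mathcal B$, and the second counts the successful candidates. The invariant is thus preserved in all phases, except with probability $4\sum_i\alpha_i<0.07$.

After the last phase $|\mathcal B'|<1$, so $\norm{H-\widehat H}_{\ell_1}\le\eps/25$. Passing to the best $s$-sparse approximation at most doubles the error.

\textbf{Complexity analysis.} In phase $i$ we have $m=O(s2^{-i}i^3)$ and $m/\alpha=O(s)$. Each median uses $O(i)$ runs at accuracy $\Omega(\eps/s)$. Since $\sum_i2^{-i}i^4$ converges, each of the two lemmas is called $O(s)$ times in total. Every call takes evolution time $O(s/\eps)$ and $O(1+\log(s/\eps)/n)$ experiments. As $\log s\le2n$, the stated bounds follow. Throughout, $\widehat H$ has $O(s)$ terms of size at most $1$, so the randomised Trotterization has polynomial cost.
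\end{proof}

Result~\ref{res:efficient} follows from Theorem~\ref{thm:l1} and Corollary~\ref{cor:dist}.

\subsection{Modifications to reduce the evolution time}\label{sec:fast}
We now stop the previous algorithm at accuracy $s\eps$, and then halve the error repeatedly in the norm $\norm\cdot_{9/4}$. An exponent above $2$ is needed to linearise the evolution. Put
\[
\ell=\lceil\log2s\rceil,\qquad f=10^{-3}\ell^{-2},\qquad\kappa_0=c_0\ell^{-2},
\]
where $c_0\le 1/2$ is a small absolute constant chosen at the end. The constants in the error bounds below do not depend on $c_0$.

In the next three lemmas, $\widehat H$ is a known traceless $s$-sparse Hamiltonian and $\delta>0$ is known. We assume that the $2s$-sparse residual
\[
R=(H-\widehat H)/\delta\quad\text{satisfies}\quad\norm R_{9/4}\le1 .
\]

\begin{lemma}[Encoding the residual]\label{lem:copy}
Let $0<\kappa\le1/2$ and $\ket\phi=\ket\Id+\kappa\ket R$. There is a circuit on a $2n$-qubit register and an $O(\log(1/\kappa))$-qubit counter, with evolution time $O(\kappa^{-6}\log(1/\kappa)/\delta)$, whose output is within $O(\kappa^2)$ of $\ket\phi\ket\chi$ for some unit vector $\ket\chi$.
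\end{lemma}
\begin{proof}
Let $U=e^{-i\kappa^8R}$, $b=\kappa^7$ and $J=\lceil4b^{-2}\ln(1/\kappa)\rceil$. Start from $\ket\Id\ket0$. In step $j=1,\dots,J$, apply $U$ to the system, controlled on the counter being $0$. Then apply a unitary that acts trivially when the counter is in $\{1,\dots,j-1\}$ and that maps
\[
\ket\Id\ket0\mapsto\ket\Id\big(b\ket j+\sqrt{1-b^2}\ket0\big),\qquad\ket P\ket0\mapsto i\ket P\ket j\quad(P\ne\Id).
\]
The evolution time is $J\kappa^8/\delta$. With $\omega=U_\Id\sqrt{1-b^2}$, the output is
\[
\omega^J\ket\Id\ket0+\ket{\phi'}\otimes\sum_{j=1}^Jb\,\omega^{j-1}\ket j,\qquad\ket{\phi'}=U_\Id\ket\Id+\frac ib\sum_{P\ne\Id}U_P\ket P .
\]
Here $|\omega|^J\le e^{-b^2J/2}\le\kappa^2$. The inequality $|e^{-ix}-1+ix|\le2|x|^{9/8}$ gives $\norm{U-\Id+i\kappa^8R}_2\le2\kappa^9$. Hence $\ket{\phi'}$ is within $2\kappa^2$ of $\ket\phi$, and its norm is $1+O(\kappa^2)$ and at least $1/2$. The output is a unit vector, so the counter factor also has norm $1+O(\kappa^2)$.
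\end{proof}

Let $\sigma_\kappa$ be the reduced state of the $2n$-qubit register, and let $q_P=\bra P\sigma_\kappa\ket P$. Lemma~\ref{lem:copy} implies
\begin{equation}\label{eq:sigma}
\norm{\sigma_\kappa-\ket\phi\bra\phi}_{\rm tr}=O(\kappa^2),\qquad\sum_{P\ne\Id}\big(\sqrt{q_P}-\kappa|R_P|\big)^2=O(\kappa^4).
\end{equation}
Define $\mathcal G=\{P\in\supp R:\kappa|R_P|\le2\sqrt{q_P}\}$. The other strings of $\supp R$ satisfy $\kappa|R_P|-\sqrt{q_P}\ge\kappa|R_P|/2$, so
\begin{equation}\label{eq:good}
\norm{R-R|_{\mathcal G}}_2=O(\kappa).
\end{equation}

\begin{lemma}[Learning the large eigenvalues]\label{lem:spike}
Let $(2s)^{-1/12}\le\kappa\le1/2$ and $\lambda=\kappa^{-6}$. By measuring $O(s\kappa^6\ell^6)$ separate copies of $\sigma_\kappa$, one finds a Hamiltonian $A$ such that $e_{3\lambda}(R-A)=O(\kappa)$ with probability at least $1-2f$.
\end{lemma}
\begin{proof}
Let $k=O(\ell)$ be the least even integer with $2^k\ge\kappa^{-14}$. Let $m=\lceil128sk/(f\kappa\lambda)^2\rceil$, which is $O(s\kappa^{10}\ell^5)$.

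\textbf{The algorithm.} Measure $m$ copies in the Bell basis, obtaining $P_1,\dots,P_m$. In their real span, take a $\kappa$-net $\mathcal A$ of the $\norm\cdot_2$-ball of radius $\lambda$, with $\log|\mathcal A|=O(m\ell)$. For each ordered pair $A,A'\in\mathcal A$, fix a maximiser $W$ for $e_{2\lambda}(A-A')$ in Lemma~\ref{lem:excess}.

Let $W_0$ be the traceless part of $W$, and let $O_W=\ket\Id\bra{W_0}+\ket{W_0}\bra\Id$. By Theorem~\ref{thm:shadows}, $O(\kappa^{-4}m\ell)$ fresh copies estimate all $\Tr[O_W\sigma_\kappa]$ within $\kappa^2$, except with probability $f$. Divide the estimates by $2\kappa$ and call the results $y_W$. Output an $A\in\mathcal A$ that minimises
\[
v(A)=\max_W\big(|\ntr[WA]-y_W|-\lambda\norm W_1\big).
\]

\textbf{Correctness.} We first show that the net contains a good point. Let $Y_i=R_{P_i}P_i/q_{P_i}$ if $P_i\in\mathcal G$, and $Y_i=0$ otherwise. These variables appear only in the analysis. They satisfy
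\[
\E Y_i=R|_{\mathcal G},\qquad\E\norm{Y_i}_\op^2=\sum_{P\in\mathcal G}R_P^2/q_P\le8s/\kappa^2 .
\]
Put $A^*=\frac1m\sum_iY_i$ and $F=A^*-R|_{\mathcal G}$. Lemma~\ref{lem:maurey} gives $\E\norm F_k\le f\lambda/2$. So $\norm F_k\le\lambda/2$, except with probability $f$. In that case $\norm{A^*}_2\le1+\lambda/2\le\lambda$, and
\[
e_\lambda(F)^2\le\lambda^{2-k}\norm F_k^k\le\lambda^22^{-k}\le\kappa^2 .
\]
By \eqref{eq:good} and Lemma~\ref{lem:excess}, the net point $A^\circ$ nearest to $A^*$ has $e_\lambda(R-A^\circ)=O(\kappa)$.

By \eqref{eq:sigma}, we have $y_W=\ntr[WR]+O(\kappa)$. Lemma~\ref{lem:excess} therefore gives $v(A)\le v(A^\circ)\le O(\kappa)$. The $W$ chosen for the pair $(A,A^\circ)$ shows that $e_{2\lambda}(A-A^\circ)\le v(A)+v(A^\circ)\le O(\kappa)$. Subadditivity of the excess concludes the proof.
\end{proof}

\begin{lemma}[Learning the rest]\label{lem:bulk}
Let $\kappa=f\kappa_0/\ell$ and $m=\lceil s/(f\kappa_0^2\kappa^2)\rceil$. There is a procedure that measures two batches of $m$ copies of $\sigma_\kappa$. Each measurement returns a Pauli string and at most one more bit. With probability at least $1-3f$, the procedure outputs $A$ with $\norm{R-A}_2=O(\kappa_0)$, and only $O(s/\ell^2)$ distinct strings outside $\supp R\cup\{\Id\}$ are returned.
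\end{lemma}
\begin{proof}
\textbf{The algorithm.} Measure the first batch in the Bell basis. Let $\mathcal D$ be the set of non-identity outcomes, and output $0$ if it is empty. To each copy of the second batch apply the isometry
\[
\ket\Id\mapsto|\mathcal D|^{-1/2}\sum_{P\in\mathcal D}\ket P\ket0,\qquad\ket P\mapsto\ket P\ket1\quad(P\ne\Id).
\]
Measure the string, and measure the new qubit in the $X$ basis. To the outcome $(P,\pm)$ assign $Y=\pm\sqrt{|\mathcal D|}\,P/(2\kappa)$ if $P\in\mathcal D$, and $Y=0$ otherwise. Output the mean $A$ of these $m$ values.

\textbf{Correctness.} By \eqref{eq:sigma}, a measurement in either batch returns a previously unseen string outside $\supp R\cup\{\Id\}$ with probability $O(\kappa^4)$. The expected number of such strings is $O(m\kappa^4)=O(fs/\ell^2)$. Except with probability $f$ there are $O(s/\ell^2)$ of them, and then $|\mathcal D|=O(s)$. Next,
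\[
\E\norm{R|_{\mathcal G\setminus\mathcal D}}_2^2\le\sum_{P\in\mathcal G}\frac{4q_P}{\kappa^2}(1-q_P)^m\le\frac{8s}{\kappa^2m}\le8f\kappa_0^2 .
\]
With \eqref{eq:good}, this gives $\norm{R-R|_{\mathcal D}}_2=O(\kappa_0)$, except with probability $f$.

Given $\mathcal D$, we have $\E Y=\kappa^{-1}\sum_{P\in\mathcal D}\operatorname{Re}\bra P\sigma_\kappa\ket\Id\,P$. By \eqref{eq:sigma}, the vector $\sigma_\kappa\ket\Id$ is within $O(\kappa^2)$ of $\ket\phi$. Hence $\norm{\E Y-R|_{\mathcal D}}_2=O(\kappa)$. Finally, $\E\norm{A-\E Y}_2^2\le|\mathcal D|/(4\kappa^2m)$, which is $O(f\kappa_0^2)$ when $|\mathcal D|=O(s)$. A third use of Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:l2}
Let $H\in\Sns$ and $\eps\in(0,1)$. There is an algorithm with $n+\polylog(s)$ ancillas that outputs $H'\in\Sns$ such that $\norm{H-H'}_2\le\eps$ with probability at least $0.9$. It makes $O(s+(s/n)\log(1/\eps))$ experiments and has evolution time $s\polylog(s)/\eps$.
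\end{theorem}
\begin{proof}
\textbf{The algorithm.} Put $\delta=s\eps$. If $\delta\ge1$, let $\widehat H=0$. Otherwise obtain $\widehat H$ from Theorem~\ref{thm:l1} with accuracy $\delta$. For $j\ge0$, let $\kappa_j=2^{-j}\kappa_0$ and $\lambda_j=\kappa_j^{-6}$. Repeat the following round $\ell$ times.
\begin{enumerate}
\item For each $j$ with $\kappa_j\ge(2s)^{-1/12}$, obtain $A_j$ from Lemma~\ref{lem:spike} with $\kappa=\kappa_j$.
\item Obtain $A$ from Lemma~\ref{lem:bulk}.
\item Choose $H'\in\Sns$ such that $R'=(H'-\widehat H)/\delta$ satisfies $\norm{R'-A}_2\le C\kappa_0$ and $e_{3\lambda_j}(R'-A_j)\le C\kappa_j$ for all $j$ in step 1. Here $C$ is the constant of the two lemmas. Replace $(\widehat H,\delta)$ by $(H',\delta/2)$.
\end{enumerate}
The algorithm gives up if no such $H'$ exists, or if it is about to exceed the bounds proved below.

\textbf{Correctness.} We show that a round preserves $\norm{H-\widehat H}_{9/4}\le\delta$ if the lemmas succeed. In that case $H$ itself is a valid choice in step 3. So $\Delta=(H-H')/\delta$ satisfies
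\[
\norm\Delta_2\le2C\kappa_0\le1,\qquad e_{6\lambda_j}(\Delta)\le2C\kappa_j .
\]
The second bound holds for every $j\ge0$. Indeed, the indices omitted in step 1 have $\lambda_j>\sqrt{2s}\ge\norm\Delta_\op$.

If $x>12\lambda_j$, then $x\le2(x-6\lambda_j)$. Hence for all $x\ge0$,
\[
x^{9/4}\le(12\lambda_0)^{1/4}x^2+4\sum_{j\ge0}(12\lambda_{j+1})^{1/4}(x-6\lambda_j)_+^2 .
\]
Apply this to the eigenvalues of $|\Delta|$, using $\lambda_{j+1}=64\lambda_j$ and $\lambda_j^{1/4}\kappa_j^2=\kappa_j^{1/2}$. We get $\norm\Delta_{9/4}^{9/4}=O(\kappa_0^{1/2})$. For small $c_0$ this gives $\norm\Delta_{9/4}\le1/2$.

At the end, $\eps/4\le\delta\le\eps/2$. Step 1 uses at most $\ell$ indices, so the failure probability is at most $0.07+\ell(2\ell+3)f<0.08$.

\textbf{Packing copies into experiments.} Step 1 spends one experiment per copy, hence $\sum_jO(s\kappa_j^6\ell^6)=O(s/\ell^6)$ experiments per round. Step 2 uses $2m=s\polylog(s)$ copies, and we pack these as follows.

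Keep a list containing $\Id$, the supports of all estimates $\widehat H$ so far, and all strings returned so far in step 2. Its length is $2^{O(\ell)}$, and we number its entries from $1$. An experiment uses the $2n$-qubit register and $g=\lceil m\ell/s\rceil=\polylog(s)$ blocks of $O(\ell)$ qubits. Each block holds a counter, a sign qubit and an index, all initially $0$.

The $u$-th run prepares a copy using the counter of block $u$, and applies the unitary part of the measurement of Lemma~\ref{lem:bulk}. For each listed $P$, it then exchanges the basis states $\ket P\ket0$ and $\ket\Id\ket{\mathrm{index}(P)}$ of the register and the index of block $u$. A listed outcome is thereby stored, and the register is reset. The whole of run $u+1$ is controlled, using (c), on the index of block $u$ being non-zero. After $g$ runs, or fewer if the batch is nearly complete, all qubits are measured, the register in the Bell basis.

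The controls commute with the final measurement. The experiment therefore returns the outcomes of independent measurements on $\sigma_\kappa$, stopped at the first unlisted string if there is one. Concatenating such experiments reproduces the distribution of a batch exactly.

\textbf{Complexity analysis.} Every packed experiment completes $g$ runs, ends a batch, or reveals an unlisted string. Over the $2\ell$ batches, the first two cases occur at most $2\ell(m/g+1)=O(s)$ times. Since $\supp R\subseteq\supp H\cup\supp\widehat H$, an unlisted string lies in $\supp H$ or outside $\supp R\cup\{\Id\}$. By Lemma~\ref{lem:bulk}, the third case occurs at most $s+O(s/\ell)$ times in total. So the rounds add $O(s)$ experiments to those of Theorem~\ref{thm:l1}.

The initial call takes evolution time $O(s^2/(s\eps))=O(s/\eps)$. In a round, each index of step 1 takes time $O(s\kappa_j^6\ell^6\cdot\kappa_j^{-6}\ell/\delta)$. Step 2 makes $O(s)$ experiments of time $\polylog(s)/\delta$ each. Summing over the rounds gives $s\polylog(s)/\eps$. The number of ancillas is $n+O(g\ell)$.
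\end{proof}

By Corollary~\ref{cor:dist}, accuracy $\Theta(\eps)$ in Theorem~\ref{thm:l2} suffices for $d_B$. By \eqref{eq:norms}, accuracy $\Theta(\eps/\sqrt s)$ suffices for $d_T$. Since $\log s\le2n$, this proves the upper bounds of Result~\ref{res:both}.

\subsection{Arbitrary classes of Hamiltonians}
The next proof follows the polynomial approximation method of Khaneja and Li \cite{kl}.

\begin{lemma}\label{lem:universal}
Let $\mathcal K$ be a compact set of traceless $n$-qubit Hamiltonians. Let $F$ be a continuous map from $\mathcal K$ to the traceless Hamiltonians on $n+a$ qubits. Then $H\mapsto e^{-iF(H)}$ is a uniform limit of circuits on $n+a$ qubits.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the set of continuous $F$ such that $e^{-itF}$ is a uniform limit of circuits for every real $t$. This set is closed under real multiples, conjugation by fixed unitaries and uniform limits. By the Trotter and group commutator formulas, it is also closed under sums and under $(F,F')\mapsto i[F,F']$.

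Let $\mathcal F$ be the set of continuous $g:\mathcal K\to\mathbb R$ such that $gQ\in\mathcal L$ for all strings $Q\ne\Id$. All these strings are unitarily conjugate, so it suffices to check one of them. The set $\mathcal F$ is a closed vector space. It contains the constants and, by (b), the coordinates $H\mapsto h_P$. It is an algebra, because $i[gX_1,g'Y_1]=-2gg'Z_1$. By the Stone--Weierstrass theorem it contains every continuous function. Now expand $F$ in the Pauli basis.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $\mathcal C$ be a compact class of traceless Hamiltonians and let $d$ be a continuous distance. Then $\mathsf E_a(\mathcal C,d,\eps)\le\lceil\log\mathcal N(\eps/2)/(n+a)\rceil$, and the experiments can be non-adaptive.
\end{theorem}
\begin{proof}
Let $A_1,\dots,A_M$ be the centres of a smallest $(\eps/2)$-cover. Put $L=100M$, draw $j\in\{1,\dots,L\}$ uniformly, and let $r=\eps/2+j\eps/(2L)$. Define the compact set
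\[
\mathcal K=\{H\in\mathcal C:|d(H,A_i)-r|\ge\eps/(4L)\text{ for all }i\}.
\]
For a fixed $H$, each $i$ excludes at most one value of $j$. So $H\in\mathcal K$ with probability at least $0.99$.

Let $i(H)$ be the first index with $d(H,A_i)\le r$. It is locally constant on $\mathcal K$. Split the binary expansion of $i(H)-1$ into $N=\lceil\log M/(n+a)\rceil$ blocks $y(H)\in\{0,1\}^{n+a}$. For each block, put $F(H)=\frac\pi2X^{y(H)}$ if $y(H)\ne0$, and $F(H)=0$ otherwise. Then $F$ is continuous on $\mathcal K$, and $e^{-iF(H)}\ket{0^{n+a}}$ is proportional to $\ket{y(H)}$.

By Lemma~\ref{lem:universal}, one experiment returns $y(H)$ with probability at least $1-0.01/N$, for every $H\in\mathcal K$. The algorithm reads all the blocks and outputs $A_{i(H)}$.
\end{proof}

\section{Lower bounds for learning}
\subsection{Large families of sparse Hamiltonians}
\begin{lemma}\label{lem:pack}
There is an absolute constant $c>0$ such that the following hold for all $1\le s<4^n$.
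\begin{enumerate}
\item[(i)] For $0<\xi\le10^{-6}$, the class $\Sns$ contains at least $(4^n/(s\xi))^{cs}$ elements at pairwise $\ell_2$ distance at least $c\xi$.
\item[(ii)] For some integer $s'\ge cs$, it contains $100^{s'}$ elements at pairwise $\ell_2$ distance at least $c$, all supported on one set of at most $s'$ strings.
\end{enumerate}
\end{lemma}
\begin{proof}
For bounded $n$, multiples of one Pauli string prove both claims. So assume that $n$ is large. After decreasing $s$ by a constant factor, we may also assume that $s\le4^n/40$.

Let $u_1,\dots,u_s$ be uniform on $[-1,-\frac12]\cup[\frac12,1]$, and let $P_1,\dots,P_s$ be random strings, all independent. Put $G_0=s^{-1/2}\sum_iu_iP_i$. We will choose the laws of the $P_i$ so that, for an absolute constant $K$ and some number $N$,
\begin{equation}\label{eq:ensemble}
\Pr[\norm{G_0}_\op\le K]\ge0.9,\qquad\max_{i,P}\Pr[P_i=P]\le\frac1N,\qquad\frac Ns\ge\max\big\{40,(4^n/s)^{1/8}\big\}.
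\end{equation}

\textbf{Case $s<n^3$.} Let $m=\min\{s,\lfloor n/2\rfloor\}$. Take pairwise anticommuting strings $\Gamma_0,\dots,\Gamma_{m-1}$ on $\lfloor n/2\rfloor$ qubits. Let $P_i=\Gamma_{i\bmod m}\otimes Z^{z_i}$, with $z_i$ uniform on the remaining qubits. Then $N=2^{\lceil n/2\rceil}$ meets the last two conditions.

The matrix $G_0^2$ is diagonal, with entries $s^{-1}\sum_jS_j(x)^2$, where $S_j(x)=\sum_{i\equiv j}u_i(-1)^{z_i\cdot x}$ and $x\in\{0,1\}^{\lceil n/2\rceil}$. If $m=s$, these entries are at most $1$. Otherwise, for fixed $x$, the $S_j(x)$ are independent and subgaussian with variance proxy $2s/m$. Thus $\E\exp(mS_j(x)^2/(8s))\le\sqrt2$. A union bound over $x$ gives
\[
\Pr[\norm{G_0}_\op>K]\le2^{m+1}2^{m/2}e^{-mK^2/8},
\]
which is below $0.1$ for large $K$.

\textbf{Case $s\ge n^3$.} Let $P_i\propto X^{x_i}Z^{z_i}$ be uniform, so that $N=4^n$. Let $k\in\{n-1,n\}$ be even, and expand $\E\,\ntr\,G_0^k$ over words $w\in\{1,\dots,s\}^k$. Only words in which every letter occurs an even number of times contribute.

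For such a word, let $A_{ij}=A_{ji}\in\mathbb F_2$ be the parity of the number of inversions between the letters $i$ and $j$, and let $A_{ii}=0$. Sorting the product gives $P_{w_1}\cdots P_{w_k}=(-1)^{\sum_{i,j}A_{ij}x_i\cdot z_j}\Id$. This sign has mean $2^{-n\operatorname{rank}A}$.

Let $J$ be the set of positions whose letter occurs at least four times. There are at most $2^k$ choices of $J$. If $j=|J|>0$, these positions carry at most $b=\lfloor j/4\rfloor$ distinct letters. So they can be filled in at most $\binom sbb^j\le(sj^3)^{j/4}\le s^{j/2}$ ways.

The other positions are matched in pairs, and the pairs can be labelled in at most $s^{(k-j)/2}$ ways. For two pairs, the entry of $A$ is $1$ exactly when they cross. Suppose that this crossing matrix has rank $r$, so that $r\le\operatorname{rank}A$. Its rows take at most $2^r$ values, which we regard as colours. Two pairs of the same colour do not cross, because the diagonal is zero. Hence the matching is determined by the colour of each position, together with whether the position opens or closes its pair. There are thus at most $2^{(r+1)k}$ matchings of rank $r$. Since $k\le n$,
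\[
\E\,\ntr\,G_0^k\le2^k\sum_{r=0}^k2^{(r+1)k-nr}\le(k+1)4^k .
\]
Therefore $\E\norm{G_0}_\op^k\le2^n(k+1)4^k\le32^k$. Markov's inequality gives \eqref{eq:ensemble}.

\textbf{The packing.} Let $G$ be the traceless part of $G_0$. Call $i$ \emph{clean} if $P_i$ differs from $\Id$ and from all other $P_j$. An index fails to be clean with probability at most $s/N\le1/40$. Let $\mathcal E$ be the event that $\norm G_\op\le2K$ and at least $3s/4$ indices are clean. Then $\Pr[\mathcal E]\ge0.8$.

Fix an $s$-sparse Hamiltonian $F$. If $\mathcal E$ holds and $\norm{G-F}_2\le\xi$, then at least $s/2$ indices satisfy $|u_i-\sqrt s\,F_{P_i}|\le2\xi$. These $s$ events are independent. Each has probability at most $4\xi s/N$, because it forces $P_i\in\supp F$. Hence
\[
\Pr[\mathcal E\text{ and }\norm{G-F}_2\le\xi]\le(16\xi s/N)^{s/2}.
\]
A maximal $\xi$-separated set of values of $G$ on $\mathcal E$ therefore has size at least $0.8\,(N/(16\xi s))^{s/2}\ge(N/(\xi s))^{s/4}$. Dividing its elements by $2K$ proves (i).

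For (ii), fix strings $P_i$ for which $\mathcal E$ has conditional probability at least $0.8$. Each of the $s$ events now has probability at most $4\xi$. With $\xi=10^{-6}$, the same argument gives $0.8\cdot250^s\ge100^s$ elements.
\end{proof}

\subsection{Number of experiments lower bound}
\begin{theorem}\label{thm:count}
In the setting of Theorem~\ref{thm:cover}, $\mathsf E_a(\mathcal C,d,\eps)\ge\log(0.9\,\mathcal N(2\eps))/(n+a)$.
\end{theorem}
\begin{proof}
A maximal set $\mathcal M\subseteq\mathcal C$ with pairwise distances above $2\eps$ has at least $\mathcal N(2\eps)$ elements. Draw $H$ uniformly from $\mathcal M$, and fix the classical randomness of the algorithm so that it still succeeds with probability at least $0.9$. With $N$ experiments there are at most $2^{(n+a)N}$ transcripts. The output on each transcript is correct for at most one element of $\mathcal M$. So $0.9|\mathcal M|\le2^{(n+a)N}$.
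\end{proof}

\begin{theorem}\label{thm:main}
Let $d\in\{d_T,d_B\}$. There is $\eps_1>0$, depending only on $T$ and $B$, such that the covering numbers of $\Sns$ satisfy
\begin{align*}
\log\mathcal N(\eps)&=\Theta\big(s\log(4^n/(s\eps))\big)&&\text{for }\eps\le\eps_1,\\
\log\mathcal N(\eps)&=s\big(2n+\log(1/\eps)\pm O(\log2s)\big)&&\text{for }\eps\le\eps_1s^{-3/2}.
\end{align*}
Consequently, Result~\ref{res:main} holds for any $\eps_0\le\eps_1/2$.
\end{theorem}
\begin{proof}
We use Corollary~\ref{cor:dist} throughout, and $C$ denotes a large constant. Taking an operator norm net on each support gives $\mathcal N(\eps)\le\binom{4^n}s(C/\eps)^s\le(eC4^n/(s\eps))^s$. This proves both upper bounds.

In Lemma~\ref{lem:pack}(i), take $\xi=C\sqrt\eps$. Differences have operator norm at most $2$, so the $d$-distances are $\Omega(\xi^2)$ and exceed $2\eps$. Thus $\log\mathcal N(\eps)\ge cs\log(4^n/(Cs\sqrt\eps))$. For small $\eps_1$, this is the first lower bound.

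For the second, put $\eta=C\sqrt s\,\eps\le1/s$. Consider the traceless Hamiltonians with exactly $s$ non-zero coefficients, each a multiple of $\eta$ in $(0,1/s]$. They lie in $\Sns$, and there are at least $((4^n-1)/s)^s(2s\eta)^{-s}$ of them. By \eqref{eq:norms}, a difference $\Delta$ of two of them has $\norm\Delta_2^2/\norm\Delta_\op\ge\eta/\sqrt{2s}$. So their $d$-distances exceed $2\eps$.

The last claim follows from Theorems~\ref{thm:cover} and~\ref{thm:count}, since $\mathsf E_a$ is an integer.
\end{proof}

\subsection{Total evolution time lower bound}
We apply the dimension argument of Shin and Tong \cite[Theorem 10]{shin} to Lemma~\ref{lem:pack}(ii), and include the details for completeness.

\begin{theorem}\label{thm:time}
Let $d\in\{d_T,d_B\}$ and $\eps\le\eps_0$. Every algorithm that $\eps$-learns $\Sns$ in $d$ has evolution time $\Omega(s/\eps)$, whatever its numbers of experiments and ancillas.
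\end{theorem}
\begin{proof}
Multiply the family of Lemma~\ref{lem:pack}(ii) by $\lambda=C\eps\le1$, and call the result $\mathcal M$. For large $C$, Corollary~\ref{cor:dist} shows that its $d$-distances exceed $2\eps$. Suppose that the evolution time is $\tau\le s'/(100\lambda)$, and fix the classical randomness.

For each transcript, multiply the amplitudes of its outcomes. These products form a unit vector $\psi(H)$, which is an entire function of the at most $s'$ coefficients of $H$. For complex $\zeta$, a circuit of evolution time $t$ has norm at most $e^{|\zeta|t\norm H_\op}$ at $\zeta H$. Induction over the tree of experiments gives $\norm{\psi(\zeta H)}\le e^{|\zeta|\tau\lambda}$ for $H\in\mathcal M$.

By Cauchy's estimate on $|\zeta|=100$, the terms of degree above $s'$ contribute at most $e^{s'}\sum_{k>s'}100^{-k}<0.01$ to $\psi(H)$. The other terms lie in a fixed subspace of dimension at most $\binom{2s'}{s'}\le4^{s'}$. Let $\Pi$ be the projector onto this subspace.

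Let $\Pi_H$ project onto the transcripts whose output is $\eps$-close to $H$. For $H\in\mathcal M$ these projectors are mutually orthogonal. The success probability on $H$ is $\norm{\Pi_H\psi(H)}^2\le2\Tr[\Pi_H\Pi]+2\cdot10^{-4}$. Its average over $\mathcal M$ is at most $2(4/100)^{s'}+2\cdot10^{-4}<0.9$, a contradiction.
\end{proof}

\section{Physically motivated distances between Hamiltonians}
It remains to prove the comparisons used above. This section does not depend on the previous two. Write $\Delta=H-H'$.

\begin{lemma}[{\cite[Lemmas 5.2, 5.4 and 5.13]{abbas}}]\label{lem:abbas}
All Hamiltonians satisfy $d_T(H,H')\le T\norm\Delta_\op$ and $d_B(H,H')\le\frac B2\norm\Delta_\op$. If $H$ and $H'$ are traceless with operator norm at most $1$, then $d_T(H,H')\ge\frac1{4\pi}\min\{T,\frac1{4\pi}\}\norm\Delta_\op$.
\end{lemma}

The next proof starts from the symmetrised relative entropy, as does the bound on $d_B$ in \cite{abbas}.

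\begin{lemma}\label{lem:gibbs}
Let $H\ne H'$ be traceless with operator norm at most $1$, and let $\beta>0$. Then
\[
\beta e^{-2\beta}\frac{\norm\Delta_2^2}{\norm\Delta_\op}\le\norm{\rho_H(\beta)-\rho_{H'}(\beta)}_{\rm tr}\le\beta e^{2\beta}\norm\Delta_2 .
\]
\end{lemma}
\begin{proof}
Write the two states as $\rho=\sum_ip_i\ket{v_i}\bra{v_i}$ and $\rho'=\sum_jp'_j\ket{v'_j}\bra{v'_j}$. All their eigenvalues lie in $[2^{-n}e^{-2\beta},2^{-n}e^{2\beta}]$. The matrix $\ln\rho-\ln\rho'$ equals $-\beta\Delta$ plus a multiple of $\Id$, so
\[
S:=-\beta\Tr[(\rho-\rho')\Delta]=\Tr[(\rho-\rho')(\ln\rho-\ln\rho')]=\sum_{i,j}|\langle v_i|v'_j\rangle|^2(p_i-p'_j)(\ln p_i-\ln p'_j).
\]
Put $F=(2^n\Tr[(\rho-\rho')^2])^{1/2}$, which is at least $\norm{\rho-\rho'}_{\rm tr}$. The mean value theorem, applied to each term, gives
\[
S\ge e^{-2\beta}\norm{\ln\rho-\ln\rho'}_2^2\ge\beta^2e^{-2\beta}\norm\Delta_2^2\qquad\text{and}\qquad S\ge e^{-2\beta}F^2 .
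\]
Combine the first bound with $S\le\beta\norm{\rho-\rho'}_{\rm tr}\norm\Delta_\op$, and the second with $S\le\beta F\norm\Delta_2$.
\end{proof}

Since $\norm\Delta_2\le\norm\Delta_\op$, the two lemmas give the following.

\begin{corollary}\label{cor:dist}
Let $d\in\{d_T,d_B\}$. Then $d(H,H')=O(\norm\Delta_\op)$ for all Hamiltonians. For distinct $H,H'\in\Sns$, we also have $d(H,H')=\Omega(\norm\Delta_2^2/\norm\Delta_\op)$ and $d_B(H,H')=O(\norm\Delta_2)$.
\end{corollary}

\end{document}
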